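# Limits of iterated Bellman inequalities for input-constrained linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower bounds that iterated Bellman inequalities give for discounted linear-quadratic problems with $n$ states. The initial state and disturbance are centred Gaussian, the input lies in a symmetric polytope, and the open loop is stable after discounting. We judge a bound by the factor by which it overstates the achievable saving over the zero input. For the standard semidefinite program with quadratic basis functions, this factor is at most $\sqrt n+2$ in the limit of many iterations, and a randomized causal policy certifies the guarantee. The factor can exceed $\sqrt n$. Richer bases cannot improve the order. For every finite basis that is fixed in advance and twice continuously differentiable near the origin, we construct a problem on which the factor is at least a constant times $\sqrt n$, however many inequalities between functions in its span are chained. With a single input and quadratic basis functions, the factor can still be of order $\sqrt{n/\log n}$.

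## I. Introduction

Dynamic Programming (DP) describes the optimal cost of a stochastic control problem through the Bellman equation [1], which can rarely be solved in continuous spaces. The Linear Programming (LP) approach to Approximate Dynamic Programming (ADP) relaxes the equation to an inequality and searches the span of finitely many basis functions [2], [3]. The result is a lower bound on the optimal cost. For input-constrained linear-quadratic problems, such a bound can be computed by a semidefinite program (SDP) [4], and it can be tightened by iterating the inequality $M$ times [5].

Beuchat, Georghiou and Lygeros [6] bound the fitting error of the iterated approach in terms of a Lyapunov function. They also report good results for the SDP on problems with 50 states. Their fitting guarantees concern the exact constraint $V\le\mathcal T^MV$. The program solved in practice is more restrictive, because its $M-1$ intermediate functions must also lie in the span of the basis. We ask what this program can guarantee, and how much is gained by more iterations or a better basis.

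Refinements of the approach include polynomial bases [7], point-wise maxima [8] and adaptive relevance weightings [9]. Convergence rates in the polynomial degree are known for fixed problems on compact sets [10], [11]. Worst-case ratios are known for static quadratic programs [12], [13] and for affine policies in two-stage problems [14]. We are not aware of a guarantee for the Bellman inequality that depends on the state dimension alone, or of a limitation that applies to smooth bases of arbitrary size.

For the problem class of Section II, our contributions are as follows.

- We show that, as $M\to\infty$, the SDP overstates the achievable saving by a factor of at most $\sqrt n+2$. The factor does not depend on the discount, the number of inputs or constraints, or the conditioning of the cost. It is optimal up to the additive constant.
- We show that every fixed finite basis that is $C^2$ near the origin has worst-case factor $\Omega(\sqrt n)$, even with the best $M$ and with every one-step inequality enforced exactly. Quadratics are therefore worst-case optimal among such bases, up to an absolute constant.
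- We obtain the lower bound $\Omega(\sqrt{n/\log n})$ for box constraints. For quadratics, one input suffices.

**Table I.** Worst-case factor with $M$ chosen best for each problem. Regular bases are defined in Section IV-B.

| Program | Input set | Lower bound | Upper bound |
|---|---|---|---|
| Quadratic SDP | Symmetric polytope | $\sqrt n$ (Prop. IV.2) | $\sqrt n+2$ (Thm. IV.1) |
| Any regular basis | Symmetric polytope | $\Omega(\sqrt n)$ (Thm. IV.4) | $\sqrt n+2$ if it spans the quadratics |
| Any regular basis | $[-1,1]^{n+1}$ | $\Omega(\sqrt{n/\log n})$ (Thm. IV.5) | $\sqrt n+2$ if it spans the quadratics |
| Quadratics | $[-1,1]$ | $\Omega(\sqrt{n/\log n})$ (Thm. IV.5) | $\sqrt n+2$ |

Section II defines the problem class. Section III describes the approximate programs and the policy. Section IV states the bounds and compares them with those of [6]. Section V constructs the worst-case problems. The longer proofs are in the appendices.

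*Notation:* $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the 1-norm, $\rho(A)$ is the spectral radius, and $\dagger$ denotes the pseudo-inverse. The mean length of a standard Gaussian vector in $\mathbb R^k$ is $\chi_k$. The space of polynomials of degree at most two is $\mathcal F_2$.

## II. Dynamic Programming (DP) Formulation

### A. Problem Formulation and Assumptions

A problem in the class $\mathcal P_n$ has state $x_t\in\mathbb R^n$, and its dynamics, stage cost and input set are
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad l(x,u)=|C_xx+C_uu|^2,$$
$$\mathcal U=\{u:\ |h_i^\top u|\le1,\ i=1,\dots,m\}.$$
The set $\mathcal U$ is bounded. The initial state $x_0\sim\nu$ and the identically distributed disturbances $\xi_t$ are independent centred Gaussian vectors, possibly degenerate. The discount factor $\gamma\in(0,1)$ satisfies $\sqrt\gamma\,\rho(A)<1$, which allows marginally stable systems such as those in [6].

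The input $u_t$ may depend on $x_0,\xi_0,\dots,\xi_{t-1}$ and on independent auxiliary randomness. Past disturbances can be recovered from past states and inputs, so these are the randomized history-dependent policies. Let $\mathcal H$ be the Hilbert space of such inputs with
$$\|u\|^2=\sum_{t\ge0}\gamma^t\,\mathbb E|u_t|^2<\infty .$$
The assumption on $A$ makes the map from inputs to states continuous in this norm. In particular, $\gamma^t\mathbb E|x_t|^2\to0$ for every $u\in\mathcal H$.

An input is *admissible* if $u_t\in\mathcal U$ almost surely for all $t$. The cost of an input is $J(u)=\sum_t\gamma^t\mathbb E\,l(x_t,u_t)$, and $J^*$ is its infimum over admissible inputs.

### B. Bellman Operator and Achievable Saving

The Bellman operator is
$$(\mathcal TV)(x)=\inf_{u\in\mathcal U}\ l(x,u)+\gamma\,\mathbb E\,V(Ax+Bu+\xi).$$
Let $V^*$ be the value function and $V^0$ the cost-to-go of the zero input. The latter is a positive semidefinite quadratic form plus a non-negative constant. Put $J^0=J(0)$.

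The *saving* of an input is $S(u)=J^0-J(u)$, which is concave with $S(0)=0$. A lower bound $\underline J\le J^*$ certifies that no policy saves more than $J^0-\underline J$. When $J^*<J^0$, we measure its quality by
$$\operatorname{gap}(\underline J)=\frac{J^0-\underline J}{J^0-J^*}\ \ge 1. \tag{1}$$
This measure is unaffected by costs that the input cannot influence. The alternative $J^*/\underline J$ can be infinite even for $n=1$, as Section IV-C shows.

## III. Approximate Dynamic Programming (ADP)

### A. The Approximate LP

For a finite-dimensional space $\mathcal F$ of Borel functions on $\mathbb R^n$, the iterated program of [5], [6] is
$$J_M(\mathcal F)=\sup\Big\{\int V_0\,d\nu:\ V_j\in\mathcal F,\ \ V_j\le\mathcal TV_{j+1},\ \ j=0,\dots,M-1\Big\}, \tag{2}$$
with indices taken modulo $M$.

We require each $V_j$ to be bounded above by a quadratic. Since $V^*\le V^0$, this excludes no under-estimator of $V^*$. Iterating the constraints along an admissible input then gives
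$$V_j\le V^0,\qquad J_M(\mathcal F)\le J^*. \tag{3}$$

### B. The Semidefinite Program

For $\mathcal F=\mathcal F_2$, the S-procedure replaces the constraints of (2) by
$$V_j(x)\le l(x,u)+\sum_i\lambda_{j,i}\big((h_i^\top u)^2-1\big)+\gamma\,\mathbb EV_{j+1}(Ax+Bu+\xi) \tag{4}$$
for all $x$ and all unconstrained $u$, with multipliers $\lambda_{j,i}\ge0$. For boxes this is the relaxation used in [6]. Its value $J_M^{\rm sdp}$ satisfies $J_M^{\rm sdp}\le J_M(\mathcal F_2)$.

The duality between such programs and moment constraints is familiar, see for example [15]. We need the following form.

**Lemma III.1.** *$J_M^{\rm sdp}$ is the minimum of $J(u)$ over $u\in\mathcal H$ subject to*
$$\sum_{q\ge0}\gamma^{qM}\,\mathbb E(h_i^\top u_{j+qM})^2\le\frac1{1-\gamma^M},\qquad 1\le i\le m,\quad 0\le j<M. \tag{5}$$

See Appendix A for the proof.

### C. The Spherical Policy

Moment constraints lead to linear feedback $u_t=K_tx_t$, which produces unbounded inputs. We instead apply the gains to a surrogate state that never leaves the covariance ellipsoid of the linear closed loop.

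Feeding back bounded functions of the disturbance is an established idea [16], and preserving an exact invariant distribution has been used in online discrepancy minimization [17]. Here the invariant distribution is the projection of the uniform distribution on a sphere.

Set $k=\lfloor\sqrt n\rfloor+1$ and $N=n+k$. Let $e_0=x_0$, and $e_t=\xi_{t-1}$ for $t\ge1$. Write
$$e_t=\sum_{b=1}^{\lceil n/k\rceil}\Gamma_{t,b}\,\zeta_{t,b},$$
where the $\Gamma_{t,b}\in\mathbb R^{n\times k}$ are deterministic and the $\zeta_{t,b}$ are independent standard Gaussian vectors. The controller can generate these vectors at time $t$. It takes $\Gamma_t=[\operatorname{Cov}(e_t)^{1/2},\,0]$, padded to $k\lceil n/k\rceil$ columns, and sets $\zeta_t=\Gamma_t^\dagger e_t+(I-\Gamma_t^\dagger\Gamma_t)\zeta_t'$ with an auxiliary standard Gaussian $\zeta'_t$.

The controller stores a matrix $\Sigma\succeq0$ and a vector $y$ in the unit ball of $\mathbb R^n$. Initially $\Sigma=0$, and $y$ consists of the first $n$ coordinates of an independent uniform point on the unit sphere of $\mathbb R^N$.

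At time $t$ it processes the blocks $(\Gamma,\zeta)=(\Gamma_{t,b},\zeta_{t,b})$ in order. Let $F=A+BK_{t-1}$ if $b=1$ and $t\ge1$, and let $F=I$ otherwise.

1. Set $w=\sqrt{1-|y|^2}\;\zeta/|\zeta|$.
2. Set $\Sigma^+=F\Sigma F^\top+\Gamma\Gamma^\top$, and choose an orthogonal $N\times N$ matrix $O$ with
$$[F\Sigma^{1/2},\ \Gamma]=[(\Sigma^+)^{1/2},\ 0]\,O. \tag{6}$$
3. Replace $\Sigma$ by $\Sigma^+$, and replace $y$ by the first $n$ coordinates of $O\binom yw$.

The matrix $O$ exists because the rows of the two bracketed matrices have the same Gram matrix. Both $\Sigma$ and $O$ are deterministic. After the last block of time $t$, the policy plays
$$\hat u_t=K_t\Sigma^{1/2}y. \tag{7}$$

**Lemma III.2.** *Let $u\in\mathcal H$ satisfy $S(u)\ge0$ and $\mathbb E(h_i^\top u_t)^2\le1$ for all $i,t$. Then there are gains $K_t$ for which (7) is admissible and*
$$S(\hat u)\ge\frac{S(u)}{\sqrt n+2}.$$

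See Appendix B for the proof.

## IV. Performance Bounds for ADP

### A. Bound for Quadratic Basis Functions

Let $x_M$ be the state at time $M$ under a minimizer in Lemma III.1, and put $\delta_M=\gamma^M\mathbb EV^0(x_M)$.

**Theorem IV.1.** *For every problem in $\mathcal P_n$ and every $M$, there is an admissible spherical policy with*
$$J^0-J(\hat u)\ \ge\ \frac{\sqrt{1-\gamma^M}}{\sqrt n+2}\,\big(J^0-J_M^{\rm sdp}-\delta_M\big). \tag{8}$$
*For each fixed problem, $\delta_M=O(\tau^M)$ for every $\tau>\gamma\max\{1,\rho(A)^2\}$. Consequently, if $J^*<J^0$, then*
$$\limsup_{M\to\infty}\ \operatorname{gap}(J_M^{\rm sdp})\le\sqrt n+2 .$$

**Proposition IV.2.** *Fix $\gamma\in(0,1)$.*

*(i) For every $n$, some problem in $\mathcal P_n$ has $\operatorname{gap}(J_M^{\rm sdp})>\sqrt n$ for all $M$.*

*(ii) For every fixed $M$, $\operatorname{gap}(J_M^{\rm sdp})$ is unbounded on $\mathcal P_1$.*

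Both results are proved in Appendix C. We draw three conclusions.

- The leading constant in Theorem IV.1 is optimal.
- Iteration is necessary for a guarantee of this kind, and the number of iterations must depend on the problem.
- If $\sup_MJ_M^{\rm sdp}<J^0$, then (8) gives $J^*<J^0$. We use this to ensure that (1) is defined in the examples below.

### B. Lower Bounds for General Basis Functions

**Definition IV.3.** A finite-dimensional space $\mathcal F$ of Borel functions on $\mathbb R^n$ is *regular* if its elements are twice continuously differentiable in a neighbourhood of the origin.

Examples are the polynomials of any fixed degree and the span of finitely many Gaussian radial or Fourier basis functions. There is no bound on $\dim\mathcal F$.

**Theorem IV.4.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$, every $\gamma\in(0,1)$ and every regular $\mathcal F$, there is a problem in $\mathcal P_n$ with discount $\gamma$, with $A=0$ and with at most $2n$ inputs, such that*
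$$\operatorname{gap}(J_M(\mathcal F))\ge c\,\gamma\sqrt n\qquad\text{for all }M.$$

The input set in this theorem has exponentially many facets. The next result shows that a long horizon has almost the same effect.

**Theorem IV.5.** *Let $n\ge4$ and $k=\lfloor n/4\rfloor$. There is a problem in $\mathcal P_n$ with $\mathcal U=[-1,1]$, with $\rho(A)=1$ and with $\gamma$ depending on $n$, such that*
$$\operatorname{gap}(J_M(\mathcal F_2))\ge\frac14\sqrt{\frac k{1+\ln k}}\qquad\text{for all }M.$$
*For every regular $\mathcal F$, the same bound holds for $J_M(\mathcal F)$ on some problem in $\mathcal P_n$ with $\mathcal U=[-1,1]^{n+1}$.*

The problems are constructed in Section V. The following comments describe their scope.

- Theorems IV.1 and IV.4 together give
$$\inf_{\mathcal F\text{ regular}}\ \sup_{\mathcal P_n}\ \inf_M\ \operatorname{gap}(J_M(\mathcal F))=\Theta(\sqrt n).$$
The basis must be chosen before the problem, since otherwise it could contain $V^*$.

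- Changing the relevance weighting, that is, the measure in the objective of (2), does not remove the gap in Theorem IV.4. In that problem the zero input sends every state to the distribution $\nu$. Cyclic shifts preserve feasibility, so every feasible $V_j$ satisfies
$$V_j\le\mathcal TV_{j+1}\le\bar V:=l(\cdot,0)+\gamma J_M(\mathcal F).$$
Thus $\bar V$ dominates the point-wise maximum over all weightings.

- In the Q-function formulation of [6], with its value functions in $\mathcal F$, those value functions satisfy the constraints of (2). Hence $\min_uQ_0(\cdot,u)\le\mathcal TV_0\le\bar V$, whatever spaces are used for the Q-functions.

- Applying $D\ge0$ exact Bellman steps gives
$$\int\mathcal T^D\bar V\,d\nu\le(1-\gamma^{D+1})J^0+\gamma^{D+1}J_M(\mathcal F).$$
Each of these variants therefore has gap at least $c\gamma^{D+2}\sqrt n$. Methods that repeatedly insert a point-wise maximum into the constraint [8] are not covered.

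### C. Comparison to the Fitting Error Bounds

Let $\hat V$ maximize $\int V\,d\nu$ over $V\in\mathcal F$ subject to the exact constraint $V\le\mathcal T^MV$. The Lyapunov-based bound of [6, Section IV-C] reads
$$\int(V^*-\hat V)\,d\nu\le\frac{2\int V^+d\nu}{1-\beta^M}\ \inf_{V\in\mathcal F}\ \sup_x\frac{|V^*(x)-V(x)|}{V^+(x)}. \tag{9}$$
Here $V^+\in\mathcal F$ is positive and
$$\beta=\sup_{x,\,u\in\mathcal U}\ \gamma\,\mathbb EV^+(Ax+Bu+\xi)/V^+(x)<1.$$
As noted in [6], restricting the intermediate functions gives only a sufficient condition for the exact constraint. The following example shows that (9) does not survive this restriction.

Take $x_{t+1}=\xi_t\sim\nu=\mathcal N(0,1)$, $l=(x-u)^2$ and $|u|\le1$. Then $V^*$ is $(|x|-1)_+^2$ plus a constant, and
$$J^*=\frac{\mathbb E(|\xi|-1)_+^2}{1-\gamma}.$$
For feasible quadratics, the choice $u=x=\pm1$ gives
$$\int V_j\,d\nu=\tfrac12\big(V_j(1)+V_j(-1)\big)\le\gamma\int V_{j+1}\,d\nu .$$
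Hence $J_M(\mathcal F_2)=0$ for all $M$, and the error of (2) is of order $(1-\gamma)^{-1}$.

On the other hand, $V^+=1+(1-\gamma)x^2$ has $\beta=\gamma(2-\gamma)<1$, and
$$\big|(|x|-1)_+^2-x^2\big|\le2|x|\le(1-\gamma)^{-1/2}V^+(x).$$
For large $M$ the right-hand side of (9) is therefore at most $8(1-\gamma)^{-1/2}$. This is smaller than the error of (2) when $\gamma$ is close to one.

## V. Worst-Case Examples

### A. Reduction to Second Moments

**Definition V.1.** A *moment trajectory* is a sequence of random pairs $(X_t,U_t)\in\mathbb R^n\times\mathcal U$ with the following properties. First, $X_0\sim\nu$. Second, for each $t\ge1$, the vector $X_t$ is bounded and has the same mean and second-moment matrix as
$$Y_t=AX_{t-1}+BU_{t-1}+\xi,$$
where $\xi$ is an independent disturbance. Its cost is $\tilde J=\sum_t\gamma^t\mathbb E\,l(X_t,U_t)$.

A quadratic has the same expectation at $X_t$ and $Y_t$. The next lemma makes this approximately true for every function in a regular space that is useful in (2).

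**Lemma V.2.** *Suppose a problem in $\mathcal P_n$ has a moment trajectory of finite cost $\tilde J$.*

*(i) $J_M(\mathcal F_2)\le\tilde J$ for all $M$.*

*(ii) For every regular $\mathcal F$ and every $\varepsilon>0$, there is a problem in $\mathcal P_n$ with the same $A$, $\gamma$ and $J^0$, and with input set $\mathcal U\times[-1,1]^n$, whose optimal cost lies in $[J^*-\varepsilon,J^*]$ and for which $J_M(\mathcal F)\le\tilde J+\varepsilon$ for all $M$.*

See Appendix D for the proof. The new problem has an extra actuator that is too expensive to be useful, but whose range far exceeds the typical state. The Bellman inequality must hold over that whole range, which bounds the coefficients of the basis functions. On the much smaller scale of the typical state, only their second-order Taylor polynomials then matter.

### B. Two Cross-Polytopes

Let $\mathcal K=\{a\in\mathbb R^k:|a|_1\le\sqrt k\}$. Kashin's theorem [18], [19, Lecture 4] states that there is an absolute constant $C_0$ such that, for every $k$, some orthogonal matrix $O$ places $\mathcal K\cap O\mathcal K$ inside the Euclidean ball of radius $C_0$. Equivalently,
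$$|a|\le\frac{C_0}{\sqrt k}\max\{|a|_1,\ |O^\top a|_1\}\qquad\text{for all }a\in\mathbb R^k. \tag{10}$$

*Proof of Theorem IV.4.* Let $k=\lfloor n/2\rfloor$. The state is $(g,z)\in\mathbb R^k\times\mathbb R^k$, with one idle zero coordinate if $n$ is odd. The input is $(a,b)\in\mathcal K\times O\mathcal K$. Set
$$g_{t+1}=\xi_t\sim\mathcal N(0,I_k),\qquad z_{t+1}=a_t,\qquad l=|g-a|^2+L|z-b|^2, \tag{11}$$
with $g_0\sim\mathcal N(0,I_k)$, $z_0=0$ and $L=C_0\sqrt k/\gamma$. Then $J^0=k/(1-\gamma)$.

For an admissible input put $d_t=|a_t-b_{t+1}|$. We have $|a_t|_1\le\sqrt k$ and $|O^\top a_t|_1\le\sqrt k(1+d_t)$, so (10) gives $|a_t|\le C_0(1+d_t)$. Maximizing over $d_t$ then yields
$$S(u)\le\sum_t\gamma^t\,\mathbb E\big[2|g_t||a_t|-\gamma Ld_t^2\big]
\le\sum_t\gamma^t\,\mathbb E\Big[2C_0|g_t|+\frac{C_0^2|g_t|^2}{\gamma L}\Big]\le\frac{3C_0\sqrt k}{1-\gamma}.$$

Now let $\alpha,\alpha'$ be independent and uniform on the $2k$ vertices of $\mathcal K$. Each has mean zero and covariance $I_k$. Take
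$$U_0=0,\qquad X_1=U_1=(\alpha,0),\qquad X_t=U_t=(\alpha,O\alpha')\quad(t\ge2).$$
This is a moment trajectory that incurs no cost after time zero. Thus $\tilde J=k$, and
$$\frac{J^0-\tilde J}{J^0-J^*}\ge\frac{\gamma\sqrt k}{3C_0}.$$
Lemma V.2(ii) with small $\varepsilon$ gives a problem with gap at least $\gamma\sqrt k/(4C_0)$ for all $M$. Since $k\ge n/3$, we may take $c=1/(7C_0)$. ∎

Problem (11) also shows why Theorem IV.1 does not use the greedy policy. The vectors $h_i$ have unit length, so the zero-cost input $u_t=(g_t,z_t)$ satisfies (5). Hence $V_j=0$ is optimal for the SDP, for all $M$ and $L$. Its greedy policy projects $g_t$ onto $\mathcal K$ and selects a vertex with positive probability. For $k>C_0^2$ the vertices lie outside $O\mathcal K$. The cost of this policy therefore tends to infinity as $L\to\infty$, while $J^0$ stays fixed.

### C. Oscillators with a Single Input

Let $k=\lfloor n/4\rfloor$ and $\omega_j=\pi3^{-j}$ for $j=1,\dots,k$. The state consists of $g_t\in\mathbb C^k$, the last $2k$ inputs, and up to three idle zero coordinates. There is no disturbance, and
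$$g_{t+1,j}=e^{\mathrm i\omega_j}g_{t,j}.$$
The real and imaginary parts of the $g_{0,j}$ are independent standard Gaussians, and $u_t=0$ for $t<0$. Define
$$p(\zeta)=\prod_{j=1}^k(1-2\zeta\cos\omega_j+\zeta^2)=\sum_{r=0}^{2k}p_r\zeta^r,$$
$$y_t=\frac1{\sqrt k}\operatorname{Re}\sum_jg_{t,j},\qquad d_t=\sum_{r=0}^{2k}p_ru_{t-r},\qquad l=(y_t-u_t)^2+Ld_t^2. \tag{12}$$

The penalty on $d_t$ favours inputs made of the $k$ frequencies $\omega_j$. A bound on the variance of such an input limits the 2-norm of its amplitudes, whereas a bound on its peak limits their 1-norm. Appendix E turns this difference into a proof of Theorem IV.5.

## VI. Conclusions

On the class $\mathcal P_n$, the iterated quadratic SDP with the best $M$ overstates the achievable saving by a worst-case factor between $\sqrt n$ and $\sqrt n+2$. No regular basis fixed in advance improves this by more than an absolute constant. A better worst-case order from (2) therefore requires a basis that depends on the problem or is not smooth at the origin.

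These are worst-case statements, and the problems that defeat large bases are badly scaled. They are consistent with the good numerical results of [6]. For a single input, our upper and lower bounds differ by a factor of order $\sqrt{\log n}$, which we have not closed.

## Appendix A. Proof of Lemma III.1

The set defined by (5) is non-empty, closed and convex. It is bounded in $\mathcal H$ because the $h_i$ span the input space. The continuous convex function $J$ therefore attains a minimum $J^{\rm rel}$ on it.

Take expectations in (4) along a minimizer, with $j=t\bmod M$, multiply by $\gamma^t$ and sum. The value functions telescope, and the multiplier terms have non-positive sum by (5). Hence $J_M^{\rm sdp}\le J^{\rm rel}$.

For the converse, note that $u=0$ satisfies the finitely many convex constraints (5) strictly. Lagrange duality [20, Section 8.6] gives multipliers $\lambda_{t,i}\ge0$, of period $M$ in $t$, such that
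$$J^{\rm rel}=\inf_{u\in\mathcal H}\sum_t\gamma^t\,\mathbb E\,l_t(x_t,u_t)-\sum_{t,i}\gamma^t\lambda_{t,i}, \tag{13}$$
where $l_t(x,u)=l(x,u)+\sum_i\lambda_{t,i}(h_i^\top u)^2$.

Put $W_j^{(0)}=V^0$ and, minimizing over unconstrained $u$,
$$W_j^{(T+1)}(x)=\min_u\ l_j(x,u)+\gamma\,\mathbb EW_{j+1}^{(T)}(Ax+Bu+\xi).$$
Each of these functions is a positive semidefinite quadratic form plus a non-negative constant, and each minimum is attained by a linear feedback. The choice $u=0$ shows that $W_j^{(1)}\le W_j^{(0)}$. By induction the functions decrease in $T$, so they converge to quadratics $W_j$ with
$$W_j(x)\le l_j(x,u)+\gamma\,\mathbb EW_{j+1}(Ax+Bu+\xi).$$

The number $\int W_0^{(T)}d\nu$ is the value of the first sum in (13) for an input that is linear for $T$ steps and zero afterwards. It is thus at least the infimum in (13). Consequently the quadratics
$$V_j=W_j-\sum_{t,i}\gamma^t\lambda_{j+t,i}$$
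satisfy (4) and $\int V_0\,d\nu\ge J^{\rm rel}$. ∎

## Appendix B. Proof of Lemma III.2

*Reduction to linear feedback.* Under $u$, put $\Lambda_t=\mathbb E[x_tx_t^\top]$ and $K_t=\mathbb E[u_tx_t^\top]\Lambda_t^\dagger$. The residual $u_t-K_tx_t$ is orthogonal to $x_t$ in $L^2$, so
$$\mathbb E\begin{bmatrix}x_t\\u_t\end{bmatrix}\begin{bmatrix}x_t\\u_t\end{bmatrix}^\top\succeq\begin{bmatrix}I\\K_t\end{bmatrix}\Lambda_t\begin{bmatrix}I\\K_t\end{bmatrix}^\top. \tag{14}$$
Let $u^K$ be the linear feedback with these gains, and let $\Sigma_t$ be its state covariance. The disturbance is centred and independent of the current state and input, so (14) gives $\Sigma_t\preceq\Lambda_t$ by induction. Applying (14) again,
$$S(u^K)\ge S(u),\qquad|\Sigma_t^{1/2}K_t^\top h_i|\le1. \tag{15}$$

*Admissibility.* Suppose $y$ is distributed as the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^N$. The next block $\zeta$ is independent of $y$, so $(y,w)$ is uniform on that sphere. Its image under $O$ is also uniform. Every update therefore preserves the distribution of $y$, and $|y|\le1$ throughout.

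After time $t$ the stored matrix is $\Sigma_t$. By (15), we have $|h_i^\top\hat u_t|\le1$.

*Moments.* Index all blocks chronologically by $b$. Conditional on the earlier blocks and the initial $y$, both $w_b$ and $\zeta_b$ have mean zero. Hence $\mathbb E[w_bw_{b'}^\top]$ and $\mathbb E[w_b\zeta_{b'}^\top]$ vanish for $b\ne b'$.

A standard Gaussian vector in $\mathbb R^N$ is a uniform point on the sphere multiplied by an independent length. This gives $\mathbb E|w_b|=\chi_k/\chi_N$. The length $|w_b|$ is independent of $\zeta_b$, so rotational symmetry yields
$$\mathbb E[w_bw_b^\top]=\frac1NI,\qquad\mathbb E[w_b\zeta_b^\top]=\theta I,\qquad\theta=\frac{\chi_k^2}{k\chi_N}.$$
Thus $\hat e_t=\sum_b\Gamma_{t,b}w_{t,b}$ satisfies, for all $t$ and $r$,
$$\mathbb E[\hat e_t\hat e_r^\top]=\frac1N\,\mathbb E[e_te_r^\top],\qquad\mathbb E[\hat e_te_r^\top]=\theta\,\mathbb E[e_te_r^\top]. \tag{16}$$

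*The constant.* The formula $\chi_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$ gives $\chi_k\chi_{k+1}=k$. Together with $\chi_j\le\sqrt j$, this implies $\chi_k^2\ge k^2/(k+1)$. Writing $s=\sqrt n$,
$$\frac1\theta\le\sqrt{n+k}\,\Big(1+\frac1k\Big)\le s+\frac sk+\frac{k+1}{2s}.$$
The sum of the last two terms is convex in $k$. Its values at $k=s$ and $k=s+1$ are $\frac32+\frac1{2s}$ and $\frac32+\frac1{s(s+1)}$, and both are at most $2$. Since $k\in[s,s+1]$ and $k\ge2$,
$$1/\theta\le\sqrt n+2\le N. \tag{17}$$

*The saving.* Let $z_t=\Sigma_t^{1/2}y$ be the surrogate state after time $t$. By (6),
$$z_0=\hat e_0,\qquad z_t=(A+BK_{t-1})z_{t-1}+\hat e_t.$$
So $\hat u$ is the same linear function of $\hat e$ as $u^K$ is of $e$.

Let $o_t$ be the value of $C_xx_t$ under the zero input, which is linear in $e$. There are deterministic matrices $\Psi_{t,r}$ such that $C_xx_t+C_uu_t$ equals $o_t+\sum_{r\le t}\Psi_{t,r}e_r$ under $u^K$, and $o_t+\sum_{r\le t}\Psi_{t,r}\hat e_r$ under $\hat u$. Put
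$$a=-2\sum_t\gamma^t\,\mathbb E\Big[o_t^\top\sum_{r\le t}\Psi_{t,r}e_r\Big],\qquad b=\sum_t\gamma^t\,\mathbb E\Big|\sum_{r\le t}\Psi_{t,r}e_r\Big|^2\ge0.$$
The series converge because $u^K\in\mathcal H$, and $S(u^K)=a-b$. By (15)–(17),
$$S(\hat u)=\theta a-\frac bN\ge\theta(a-b)\ge\frac{S(u)}{\sqrt n+2}.\qquad∎$$

## Appendix C. Proofs of the Bounds for the SDP

*Proof of Theorem IV.1.* Let $u$ be the minimizer used to define $\delta_M$. Let $\bar u$ agree with $u$ before time $M$ and vanish afterwards. Since $l\ge0$,
$$J(\bar u)\le J_M^{\rm sdp}+\delta_M.$$
If the right-hand side of (8) is negative, zero gains suffice. Otherwise put $u'=\sqrt{1-\gamma^M}\,\bar u$. By (5), we have $\mathbb E(h_i^\top u'_t)^2\le1$ for all $i,t$. By concavity, $S(u')\ge\sqrt{1-\gamma^M}\,S(\bar u)\ge0$. Lemma III.2 applied to $u'$ proves (8).

For $t<M$, (5) bounds $\mathbb E|u_t|^2$ by a constant independent of $t$ and $M$. Apply Minkowski's inequality to
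$$x_M=A^Mx_0+\sum_{t<M}A^{M-1-t}(Bu_t+\xi_t).$$
This gives $\mathbb E|x_M|^2=O(a^{2M})$ for every $a>\max\{1,\rho(A)\}$, which is the stated rate for $\delta_M$. In particular $\delta_M\to0$. The last claim follows from $J^*\le J(\hat u)$. ∎

*Proof of Proposition IV.2.* (i) We use the static effect of approximating a ball by many slabs, which is familiar from the setting of [13]. Take $x_{t+1}=\xi_t\sim\nu=\mathcal N(0,\sigma^2I)$ and $l=|x-u|^2$. Choose finitely many unit vectors $h_i$ so that $|u|\le1+\varepsilon$ on $\mathcal U$.

The input $u_t=x_t/\sigma$ satisfies (5) and saves $(2\sigma-1)n$ per step. An admissible input saves at most $2(1+\varepsilon)\sigma\chi_n$ per step. As $\sigma\to\infty$ and $\varepsilon\to0$, the quotient tends to $n/\chi_n>\sqrt n$.

(ii) Take $x_{t+1}=\lambda x_t$, $x_0\sim\mathcal N(0,1)$, $l=(x-u)^2$ and $|u|\le1$, with $1<\lambda<\gamma^{-1/2}$. The optimal saving is positive and at most $2/(1-\gamma\lambda)\le2/(1-\sqrt\gamma)$.

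Let $R=(1-\gamma\lambda^2)^{-1/2}$. The input $u_t=\gamma^{M/2}x_t/R$ has $\|u\|^2=\gamma^M$, so it satisfies (5). It saves $2\gamma^{M/2}R-\gamma^M$, which diverges as $\lambda\uparrow\gamma^{-1/2}$. ∎

## Appendix D. Proof of Lemma V.2

Choose an inner-product norm $|\cdot|_*$ in which $A$ has norm at most $a$, where $1<a<\gamma^{-1/2}$. Since $\mathbb E|X_t|_*^2=\mathbb E|Y_t|_*^2$ and $\mathcal U$ is bounded,
$$(\mathbb E|Y_{t+1}|_*^2)^{1/2}\le a\,(\mathbb E|Y_t|_*^2)^{1/2}+\text{const}.$$
Hence $\gamma^T\mathbb E|Y_T|^2\to0$.

Fix $\kappa$ with $V^0(x)\le\kappa(1+|x|^2)$. A feasible point of (2), extended periodically, satisfies
$$\mathbb EV_t(X_t)\le\mathbb E\,l(X_t,U_t)+\gamma\,\mathbb EV_{t+1}(Y_{t+1}).$$
Suppose that
$$\mathbb EV_t(Y_t)\le\mathbb EV_t(X_t)+\Delta,\qquad1\le t<T, \tag{18}$$
for some $\Delta\ge0$. Chaining these inequalities and using (3) gives
$$\int V_0\,d\nu\le\tilde J+T\Delta+\gamma^T\kappa\,(1+\mathbb E|Y_T|^2). \tag{19}$$
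For quadratics, (18) holds with $\Delta=0$. Letting $T\to\infty$ proves (i).

For (ii), consider the augmented problem
$$x_{t+1}=Ax_t+Bu_t+v_t+\xi_t,\qquad l'=l(x,u)+L'|v|^2,\qquad v\in[-1/s,1/s]^n, \tag{20}$$
where $L'>0$ and $s\in(0,1]$. The problem asserted in the lemma is (20) written in the coordinates $sx$ and $sv$. It belongs to $\mathcal P_n$ and has the stated $A$, $\gamma$, $J^0$ and input set.

We calculate in the coordinates of (20), where the decision variables of (2) have the form
$$V_t(x)=s^{-2}f_t(sx),\qquad f_t\in\mathcal F.$$
The function $V^0$ is unchanged, and the given moment trajectory remains valid with $v=0$.

*Step 1: the optimal cost.* Let $\Theta$ be the operator norm, in the discounted norm $\|\cdot\|$, of the linear map from $v$ to its contribution to $C_xx$. It is finite and independent of $L'$ and $s$. If $J'(u,v)$ is the cost in (20), the triangle and Cauchy–Schwarz inequalities give
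$$J(u)\le(1+\Theta^2/L')\,J'(u,v).$$
Whenever $(u,v)$ is admissible for (20), the process $u$ is admissible for the original problem. The new optimal cost therefore lies between $J^*/(1+\Theta^2/L')$ and $J^*$.

Fix $L'$ so that this lower bound is at least $J^*-\varepsilon$. Then fix $T$ so that the last term of (19) is at most $\varepsilon/2$. It remains to prove (18) with $\Delta\to0$ as $s\to0$, uniformly over $M$ and over feasible points.

Since $\tilde J\ge0$, we may assume $\int V_0\,d\nu\ge0$. Below, $1\le t<T$, and the constants $C_1,C_2,C_3$ do not depend on $s$, $M$ or the feasible point.

*Step 2: bounded coefficients.* Choose $r\in(0,1/2]$ so that all functions in $\mathcal F$ are $C^2$ on a neighbourhood of the closed ball $B_r$ about the origin. By (3),
$$\varphi_t(y):=\kappa(s^2+|y|^2)-f_t(y)\ge0\qquad\text{for all }y.$$

Let $x_t^0$ be the state under the zero input, and let $\eta$ be independent and uniform on $[-1,1]^n$. Iterate the first $t$ Bellman inequalities with all inputs zero except $v_{t-1}=\eta/s$. This gives
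$$0\le\int V_0\,d\nu\le J^0+\frac{L'n}{s^2}+\frac{\gamma^t}{s^2}\,\mathbb Ef_t(sx_t^0+\eta).$$
Hence $\mathbb E\varphi_t(sx_t^0+\eta)\le C_1$.

For all sufficiently small $s$ we have $\mathbb P(|sx_t^0|\le1/2)\ge1/2$. The vector $sx_t^0+\eta$ then has density at least $2^{-n-1}$ on $B_r$. Since $\varphi_t\ge0$, its integral over $B_r$ is at most $2^{n+1}C_1$. Therefore
$$\int_{B_r}|f_t(y)|\,dy\le C_2. \tag{21}$$

*Step 3: Taylor expansion.* The restrictions of $\mathcal F$ to $B_r$ form a finite-dimensional space of continuous functions, on which the integral in (21) is a norm. So the restriction of $f_t$ has bounded coefficients in a fixed basis of this space.

Let $q_t$ be the second-order Taylor polynomial of $f_t$ at the origin. Its coefficients are uniformly bounded. Moreover, there is a bounded non-decreasing function $\omega$, independent of $s$, $M$ and the feasible point, with $\omega(0+)=0$ and
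$$|f_t(y)-q_t(y)|\le\omega(|y|)\,|y|^2\qquad\text{on }B_r.$$
The quadratic $\tilde V_t(x)=s^{-2}q_t(sx)$ thus satisfies
$$|V_t(x)-\tilde V_t(x)|\le\omega(s|x|)\,|x|^2\qquad\text{for }s|x|\le r. \tag{22}$$

For $s|x|>r$ we have $1\le s^{-2}\le|x|^2/r^2$. There, (3) and the bound on the coefficients of $q_t$ give $V_t(x)-\tilde V_t(x)\le C_3|x|^2$. Extend $\omega$ by the value $C_3$ beyond $r$, enlarging $C_3$ if necessary. Then
$$V_t(x)-\tilde V_t(x)\le\omega(s|x|)\,|x|^2\qquad\text{for all }x. \tag{23}$$

Since $X_t$ is bounded, (22) applies to it when $s$ is small. Also $\mathbb E\tilde V_t(X_t)=\mathbb E\tilde V_t(Y_t)$. Applying (23) to $Y_t$, we obtain
$$\mathbb EV_t(Y_t)\le\mathbb EV_t(X_t)+\mathbb E\big[\omega(s|Y_t|)|Y_t|^2\big]+\mathbb E\big[\omega(s|X_t|)|X_t|^2\big].$$
The last two terms do not depend on $M$ or the feasible point, and they tend to zero with $s$ by dominated convergence. For small $s$, (18) therefore holds with $T\Delta\le\varepsilon/2$, and (19) completes the proof. ∎

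## Appendix E. Proof of Theorem IV.5

Consider problem (12). Each $y_t$ is standard Gaussian, so $J^0=1/(1-\gamma)$. In this appendix the constants $C_1,\dots,C_4$ depend only on $k$.

*A moment trajectory.* Take the unconstrained input $u_0=0$ and $u_t=y_t$ for $t\ge1$. Since $p(e^{\pm\mathrm i\omega_j})=0$, it has $d_t=0$ for $t>2k$. Its cost is at most $1+C_1L$.

Put $U_0=0$. For $t\ge1$, take a lower triangular matrix whose product with its transpose is the covariance of $(u_t,x_t)$, with $u_t$ listed first. Define $(U_t,X_t)$ by applying this matrix to a vector of independent uniform signs. Then $U_t=\pm1$, the vector $X_t$ is bounded, and $(U_t,X_t)$ has the same first two moments as $(u_t,x_t)$. This is a moment trajectory with
$$\tilde J\le1+C_1L. \tag{24}$$

*The achievable saving.* We use a Riesz product, as in the classical proof of Sidon's theorem [21, Chapter V]. Let $G=\max_j|g_{0,j}|$ and
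$$R_t=\prod_{j=1}^k\Big(1+\frac{\operatorname{Re}g_{t,j}}G\Big)=\sum_{\sigma\in\{-1,0,1\}^k}c_\sigma e^{\mathrm i\theta_\sigma t},\qquad\theta_\sigma=\sum_j\sigma_j\omega_j.$$
Then $R_t\ge0$, $c_0=1$ and $|c_\sigma|\le1$. The $\theta_\sigma$ lie in $(-\pi/2,\pi/2)$, and they are distinct by uniqueness of balanced ternary expansions. Summing the geometric series gives
$$\sum_t\gamma^tR_t\le\frac1{1-\gamma}+C_2.$$

The terms of $R_t$ in which $\sigma$ has exactly one non-zero entry add up to $\sqrt k\,y_t/G$. For every other $\sigma$, the quantity $|p(\gamma e^{\mathrm i\theta_\sigma})|$ is bounded away from zero on $\gamma\in[0,1]$.

An admissible input satisfies $\sum_t\zeta^td_t=p(\zeta)\sum_t\zeta^tu_t$ pathwise for $|\zeta|<1$. For these other $\sigma$ we therefore have
$$\Big|\sum_t\gamma^te^{\mathrm i\theta_\sigma t}u_t\Big|\le C_3\sum_t\gamma^t|d_t|.$$
Using $R_tu_t\le R_t$ and putting $C_4=3^kC_3$, we obtain
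$$\frac{\sqrt k}G\sum_t\gamma^ty_tu_t\le\frac1{1-\gamma}+C_2+C_4\sum_t\gamma^t|d_t|. \tag{25}$$

The $|g_{0,j}|^2$ are independent exponential variables of mean two, so $\mathbb EG^2=2\sum_{j\le k}1/j$. Thus $\mathbb EG^2/k\le\mu^2$, where $\mu^2=2(1+\ln k)/k$. Insert (25) into
$$S(u)\le\mathbb E\sum_t\gamma^t(2y_tu_t-Ld_t^2)$$
and maximize over each $|d_t|$. This gives
$$(1-\gamma)(J^0-J^*)\le2\mu\big(1+(1-\gamma)C_2\big)+\frac{C_4^2\mu^2}L. \tag{26}$$

Choose $L$ large and then $\gamma$ close to one, so that (26) is at most $2.5\mu$ and (24) gives $(1-\gamma)(J^0-\tilde J)\ge0.9$. Then
$$\frac{J^0-\tilde J}{J^0-J^*}\ge\frac{0.36}\mu>\frac14\sqrt{\frac k{1+\ln k}}.$$
Lemma V.2(i) proves the claim for $\mathcal F_2$. Since the last inequality is strict, Lemma V.2(ii) with small $\varepsilon$ proves the claim for regular $\mathcal F$. ∎

## References

[1] R. Bellman, "On the theory of dynamic programming," *Proc. Natl. Acad. Sci.*, vol. 38, 1952.

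[2] P. J. Schweitzer and A. Seidmann, "Generalized polynomial approximations in Markovian decision processes," *J. Math. Anal. Appl.*, vol. 110, 1985.

[3] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

[4] Y. Wang and S. Boyd, "Performance bounds for linear stochastic control," *Systems & Control Letters*, vol. 58, pp. 178–182, 2009.

[5] Y. Wang, B. O'Donoghue, and S. Boyd, "Approximate dynamic programming via iterated Bellman inequalities," *Int. J. Robust Nonlinear Control*, vol. 25, pp. 1472–1496, 2015.

[6] P. N. Beuchat, A. Georghiou, and J. Lygeros, "Performance guarantees for model-based approximate dynamic programming in continuous spaces," arXiv:1602.07273.

[7] T. H. Summers et al., "Approximate dynamic programming via sum of squares programming," in *Proc. European Control Conf.*, 2013.

[8] P. N. Beuchat, J. Warrington, and J. Lygeros, "Accelerated point-wise maximum approach to approximate dynamic programming," arXiv:1901.03619.

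[9] S. Li, A. A. Cire, A. Diamant, and V. Sarhangian, "Dual-based weight selection for approximate linear programming," arXiv:2608.24629.

[10] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," arXiv:1609.02762.

[11] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436.

[12] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[13] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[14] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[15] B. O'Donoghue, Y. Wang, and S. Boyd, "Iterated approximate value functions," in *Proc. European Control Conf.*, 2013.

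[16] D. Chatterjee, P. Hokayem, and J. Lygeros, "Stochastic receding horizon control with bounded control inputs: a vector space approach," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[17] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022.

[18] B. S. Kashin, "The widths of certain finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, pp. 334–351, 1977.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, MSRI Publications, vol. 31, 1997.

[20] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[21] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press, 2004.
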